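# ZHONG'S PALAIS-SMALE CONDITION FOR ARBITRARY WEIGHTS AND THE EXCEPTIONAL SET IN THE MONOTONICITY TRICK

Claude

*Autonomous unpublished manuscript*

Palais-Smale sequences with a weight $1+h$ exist at minimax levels when $\int_0^\infty dr/(1+h)=\infty$. We determine what remains true when the integral converges. We consider families $I_\lambda$ of sums of a locally Lipschitz and a convex, lower semicontinuous functional, increasing in $\lambda$ at least at the rate $\|u\|^q$. Weighted sequences exist for all $\lambda$ outside a countable union of null sets whose gaps satisfy an explicit summability condition, and this class of sets cannot be reduced. For $h(r)=r^\beta$, $\beta>1$, the largest Hausdorff dimension of an exceptional set is $(\beta-1)/(\beta+q-1)$. For bounded sequences, the "almost every $\lambda$" of Struwe and Jeanjean is optimal among locally Lipschitz families. Exceptional parameters also occur for the Dirichlet problem $-\Delta u=\lambda f(x,u)$ in a ball of $\mathbb R^N$, $N\ge3$. Given $s<1/2$ and a subcritical $p$ close enough to the critical exponent, we construct $f$, smooth for $u>0$ and comparable to $u^p$, for which no positive solution exists on a Cantor set of parameters of dimension greater than $s$.

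## 1. Introduction

Let $X$ be a Banach space. We consider functionals

$$I=\Phi+\Psi, \tag{1.1}$$

where $\Phi:X\to\mathbb R$ is locally Lipschitz and $\Psi:X\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous (l.s.c.). We write $\Phi^0$ for Clarke's directional derivative [7]. As in [17], a point $u$ with $\Psi(u)<+\infty$ is critical if $\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge0$ for all $v\in X$.

A *weight* is a continuous nondecreasing function $h:[0,+\infty)\to[0,+\infty)$. Throughout, $H=1+h$.

*Definition 1.1.* A sequence $(u_n)$ is an *$h$-sequence for $I$ at the level $c\in\mathbb R$* if $I(u_n)\to c$ and, for some $\epsilon_n\to0^+$,

$$\Phi^0(u_n;v-u_n)+\Psi(v)-\Psi(u_n)\ge-\frac{\epsilon_n}{H(\|u_n\|)}\|v-u_n\|,\quad\forall v\in X. \tag{1.2}$$

The functional $I$ satisfies $(PS)_h$ if every $h$-sequence has a convergent subsequence.

The choice $h=0$ gives the usual Palais-Smale (PS) sequences, and $h(r)=r$ gives those of Cerami [6]. The faster $h$ grows, the weaker $(PS)_h$ becomes. Zhong [22] admitted all weights with

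$$\int_0^{+\infty}\frac{dr}{H(r)}=+\infty. \tag{1.3}$$

For these weights, Motreanu, Motreanu, and Paşca [16] introduced Definition 1.1. They produced an unbounded $h$-sequence at the level $\liminf_{\|u\|\to\infty}I(u)$ whenever this level is finite, and deduced a coercivity theorem. The counterpart for minimax levels is in [14].

A second way to control PS sequences at infinity is the monotonicity trick of Struwe [20] and Jeanjean [13]; see [19] for a nonsmooth version. It applies to families of functionals. Fix $q>1$, a compact metric space $Q$, a closed set $Q_0\subset Q$, and $\gamma_0\in C(Q_0;X)$. Put $\Gamma=\{\gamma\in C(Q;X):\gamma=\gamma_0\text{ on }Q_0\}$.

*Definition 1.2.* A family $(I_\lambda)$ of functionals of type (1.1), indexed by an interval $\Lambda$, is *admissible* if

$$I_\mu(u)\ge I_\lambda(u)+(\mu-\lambda)\|u\|^q,\quad\forall u\in X,\ \forall\mu>\lambda, \tag{1.4}$$

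$$\sup_{Q_0}I_\lambda\circ\gamma_0<c(\lambda):=\inf_{\gamma\in\Gamma}\sup_QI_\lambda\circ\gamma<+\infty,\quad\forall\lambda\in\Lambda. \tag{1.5}$$

We denote by $E_h$ the set of $\lambda$ for which $I_\lambda$ has no $h$-sequence at the level $c(\lambda)$. We denote by $E_\infty$ the set of $\lambda$ for which it has no bounded PS sequence at that level.

A bounded PS sequence is an $h$-sequence for every weight, so $E_h\subset E_\infty$. The two theories thus describe the ends of one scale: $E_h$ is empty under (1.3), and $E_\infty$ has measure zero. The function $x^2+(1-x)^3y^2$ of Brézis and Nirenberg [4] shows that $E_\infty$ may contain a point. We are not aware of earlier results on the intermediate weights, or on how large $E_\infty$ can be.

The question has a concrete form. Consider

$$-\Delta u=\lambda f(x,u),\quad u>0\ \text{ in }B,\qquad u\in H_0^1(B), \tag{1.6}$$

where $B$ is the unit ball of $\mathbb R^N$ and $f\ge0$ is superlinear, subcritical, and $o(u)$ at $0$. The monotonicity trick gives a solution for almost every $\lambda>0$ (see [13, 18]). Existence for every $\lambda$ is known under additional hypotheses. These include the Ambrosetti-Rabinowitz condition [1], monotonicity conditions [15], and conditions that lead to a priori bounds [5, 8, 12]. One would like to know whether any additional hypothesis is needed.

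This paper answers these questions. Theorems 2.3 and 2.5 identify the sets of parameters that can lie in $E_h$, for every weight, and those that can lie in $E_\infty$. Theorem 2.6 shows that, for $N\ge3$, problem (1.6) can be unsolvable on a set of parameters of dimension arbitrarily close to $1/2$. This happens even when $f$ lies between two multiples of one subcritical power.

The proof of Theorem 2.3 applies Ekeland's principle [10] in a space of paths, with deformations modelled on those of Szulkin [21]. It shows that $c$ has a definite rate of increase at each point of $E_h$. Theorem 2.5 develops the example in [4], so that the exceptional parameters become the critical values of a function of one variable. Gap conditions for such values are familiar from [2]. For Theorem 2.6, the classical Emden-Fowler substitution turns the radial problem into a travelling wave equation. A fixed point argument then produces one nonlinearity for which this equation has heteroclinic orbits for a whole Cantor set of parameters.

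The results are stated in Section 2 and proved in Sections 3–6.

## 2. Main results

For a weight that does not satisfy (1.3), set

$$T(r)=\int_r^{+\infty}\frac{dz}{H(z)},\qquad \omega(t)=\inf_{r\ge0}\{tr^q+T(r)\},\quad t\ge0. \tag{2.1}$$

The function $\omega$ is continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega\le T(0)$. Since $\omega(t)\ge\min\{tR^q,T(R)\}$ for every $R$, we have $\omega(t)/t\to+\infty$ as $t\to0^+$.

*Definition 2.1.* A bounded set $S\subset\mathbb R$ is *$h$-thin* if there is $M$ such that $\sum_{i=1}^n\omega(\lambda_i-\lambda_{i-1})\le M$ whenever $\lambda_0<\dots<\lambda_n$ belong to $S$.

*Remark 2.2.* The closure of an $h$-thin set is $h$-thin. A $t$-separated subset of it has at most $1+M/\omega(t)$ points, so the closure has measure zero. Together with the subadditivity of $\omega$, this shows that a compact set is $h$-thin exactly when it is null and its bounded complementary intervals $J$ satisfy

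$$\sum_J\omega(|J|)<+\infty. \tag{2.2}$$

For $h(r)=r^\beta$, $\beta>1$, the function $\omega(t)$ is comparable near $0$ to $t^d$, where

$$d=\frac{\beta-1}{\beta+q-1}. \tag{2.3}$$

In this case $h$-thin sets have Hausdorff dimension at most $d$, and every symmetric self-similar Cantor set of dimension less than $d$ is $h$-thin. For $h(r)=\exp(r^q)$, condition (2.2) is the Beurling-Carleson condition $\sum|J|\log(1/|J|)<+\infty$.

**THEOREM 2.3.** *Let $(I_\lambda)$ be an admissible family and let $h$ be a weight.*

(i) *If (1.3) holds, then $E_h$ is empty.*

(ii) *If (1.3) fails, then $E_h$ is a countable union of $h$-thin sets.*

(iii) *The set $E_\infty$ has measure zero.*

The new assertion is (ii). Parts (i) and (iii) are versions of the known results recalled above, and we include them because one lemma gives all three.

**COROLLARY 2.4.** *Suppose that (1.3) fails and that every member of an admissible family satisfies $(PS)_h$. Then $c(\lambda)$ is a critical value of $I_\lambda$ for all $\lambda$ outside a countable union of $h$-thin sets. If $h(r)=r^\beta$, $\beta>1$, this union has Hausdorff dimension at most the number $d$ in (2.3).*

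*Proof.* Let $\lambda\notin E_h$ and write $I_\lambda=\Phi+\Psi$. There is a convergent $h$-sequence $u_n\to u$ at the level $c(\lambda)$. Lower semicontinuity and (1.2) with $v=u$ give $\Psi(u_n)\to\Psi(u)$, so $I_\lambda(u)=c(\lambda)$. Since $\Phi^0$ is upper semicontinuous, passing to the limit in (1.2) shows that $u$ is critical. Now apply Theorem 2.3(ii) and Remark 2.2. $\square$

The next result is the converse of Theorem 2.3. In it, $X=\mathbb R^2$ with the $\ell^q$ norm and $\Lambda=[1,2]$. The class $\Gamma$ consists of the paths joining $0$ to a suitable point, and the convex term in (1.1) is taken to be zero.

**THEOREM 2.5.** *Let $E\subset[1,2]$ have measure zero, and let $h$ be a weight for which (1.3) fails.*

(i) *There is a locally Lipschitz function $\Phi$ such that the family $I_\lambda=\Phi+\lambda\|\cdot\|^q$ is admissible, $c(\lambda)>I_\lambda(0)$, and $0$ is the only critical point of $I_\lambda$ for every $\lambda\in E$. In particular, $E\subset E_\infty$.*

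(ii) *If $E$ is a countable union of $h$-thin sets, one can also arrange that $I_\lambda$ satisfies $(PS)_h$ for every $\lambda\in E$. In particular, $E\subset E_h$.*

(iii) *If $E$ is compact and $h$-thin, one can further arrange that $\Phi$ is $C^1$, that $(PS)_h$ holds for all $\lambda\in[1,2]$, and that $I_\lambda$ has a nonzero critical point exactly when $\lambda\notin E$.*

Taking for $E$ a union of self-similar Cantor sets whose dimensions increase to $d$, we see that $E_h$ can have dimension exactly $d$ when $h(r)=r^\beta$.

We turn to problem (1.6). Put $p_*=(N+2)/(N-2)$.

**THEOREM 2.6.** *Let $N\ge3$ and $0<s<1/2$. For every $p<p_*$ sufficiently close to $p_*$, there are a Cantor set $E\subset(0,+\infty)$ of Hausdorff dimension greater than $s$ and a function*

$$f(x,u)=b(x,u)u^p,\qquad b\in C^\infty(\overline B\times[0,+\infty)),\qquad 2^{-p}\le b\le1,$$

*nondecreasing in $u$, such that (1.6) has no solution for any $\lambda\in E$.*

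*The same holds with the smooth coefficient replaced by one of the form*

$$b(x,u)=a\big(|x|^{2/(p-1)}u\big), \tag{2.4}$$

*where $a$ is Lipschitz and constant near $0$.*

For coefficients of the form (2.4), the value $1/2$ is optimal.

**PROPOSITION 2.7.** *Let $N\ge3$ and $N/(N-2)<p<p_*$. Let $f=b\,u^p$ with $b$ as in (2.4), where $a$ is Lipschitz, constant near $0$, and lies between two positive constants. Then (1.6) has a solution for every $\lambda>0$ outside a set of Hausdorff dimension at most $1/2$.*

*Remark 2.8.* Let $f$ be as in Theorem 2.6, extended by zero for $u<0$. Up to a positive factor, the energy of (1.6) is

$$\lambda^{-1}\|\nabla u\|_2^2-2\int_B\int_0^{u(x)}f(x,z)\,dz\,dx.$$

On compact intervals this is an admissible mountain pass family in the parameter $1/\lambda$, with $q=2$. Its bounded PS sequences have convergent subsequences. By Theorem 2.3, problem (1.6) is solvable for almost every $\lambda$, while for $\lambda\in E$ the energy violates $(PS)_h$ for every weight satisfying (1.3). We do not know whether a general superlinear, subcritical $f$ can have a nonexistence set of dimension greater than $1/2$.

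## 3. Proof of Theorem 2.3

The following lemma says that, in the absence of almost critical points, a minimax level cannot be lowered by subtracting a suitable function of bounded support.

**LEMMA 3.1.** *Let $I$ be of type (1.1), let $c=\inf_{\gamma\in\Gamma}\sup_QI\circ\gamma$ be finite, and let $R,\delta>0$ with $\sup_{Q_0}I\circ\gamma_0<c-\delta$. Assume that for every $u$ with $\|u\|\le R$ and $|I(u)-c|\le\delta$ there is $v\in X$ such that*

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)<-\frac{3\delta}{H(\|u\|)}\|v-u\|. \tag{3.1}$$

*Define*

$$\theta(u)=\delta\min\Big\{1,\int_{\min\{\|u\|,R\}}^R\frac{dr}{H(r)}\Big\}.$$

*Then $\sup_Q(I-\theta)\circ\gamma\ge c$ for every $\gamma\in\Gamma$.*

*Proof.* Suppose not. Then, for some $c_0\in(c-\delta,c)$, the set

$$\Gamma'=\{\gamma\in\Gamma: I\le c_0+\theta\text{ on }\gamma(Q)\}$$

is nonempty. It is closed in the uniform metric. On $\Gamma'$, the functional $\Pi(\gamma)=\sup_QI\circ\gamma$ is l.s.c. and satisfies $c\le\Pi<c+\delta$. Ekeland's principle provides $\gamma\in\Gamma'$ with

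$$\Pi(\gamma')\ge\Pi(\gamma)-\frac{\delta}{H(R)}\|\gamma'-\gamma\|_\infty,\quad\forall\gamma'\in\Gamma'. \tag{3.2}$$

Call $z\in Q$ *high* if $I(\gamma(z))\ge c-\delta$, and let $Q'=\{z:\|\gamma(z)\|\le R\}$.

We claim that every $z_0\in Q'$ has an open neighbourhood $U$, numbers $k,\rho>0$, and a continuous map $w:U\to X$ with the following properties. The function $\Psi\circ w$ is bounded above, $w=\gamma$ on $U\cap Q_0$, and $V=k(w-\gamma)$ satisfies

$$\|V(z)\|\le\frac{H(\|\gamma(z)\|)}{2\delta},\quad\forall z\in U. \tag{3.3}$$

Moreover, whenever $z\in U$ is high and $\|y-\gamma(z)\|\le\rho$,

$$\Phi^0(y;V(z))+k\big(\Psi(w(z))-\Psi(\gamma(z))\big)\le-1. \tag{3.4}$$

Suppose first that $z_0$ is high, so that $z_0\notin Q_0$. Take $v$ from (3.1) for $u=\gamma(z_0)$, and put $w\equiv v$ and $k=H(\|u\|)/(3\delta\|v-u\|)$. Both inequalities are strict at $z=z_0$, $y=u$. They persist nearby, on a neighbourhood disjoint from $Q_0$, because $\Phi^0$ and $-\Psi$ are upper semicontinuous.

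Suppose next that $z_0$ is not high. If $z_0\notin Q_0$, take $w\equiv\gamma(z_0)$ and $U$ disjoint from $Q_0$. If $z_0\in Q_0$, take for $w$ the Dugundji extension of $\gamma_0$ [9]. This continuous extension has the property that, for each neighbourhood $W$ of $z_0$, the value $w(z)$ lies in the convex hull of $\gamma_0(W\cap Q_0)$ when $z$ is close to $z_0$. The convexity of $\Psi$ and the continuity of $\Phi$ then give $\limsup_{z\to z_0}I(w(z))\le\sup_{Q_0}I\circ\gamma_0$.

In both situations $w(z_0)=\gamma(z_0)$, and near $z_0$ the function $I\circ w$ stays below a number smaller than $c-\delta$. Hence there is $\sigma>0$ with $\Psi(w(z))-\Psi(\gamma(z))\le-\sigma$ for all high $z$ near $z_0$. Put $k=2/\sigma$. Since $V(z)\to0$ as $z\to z_0$ and $\Phi$ is locally Lipschitz, (3.3) and (3.4) hold for small $U$ and $\rho$. This proves the claim.

Cover $Q'$ by finitely many such sets $U_j$. Choose continuous $\psi_j\ge0$ on $Q$, supported in $U_j$, with $\sum\psi_j=1$ on $Q'$. The function

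$$\chi(z)=\min\{1,\,2\theta(\gamma(z))/(c-c_0)\}$$

vanishes outside $Q'$. Define $\gamma_t=\gamma+t\chi\sum_j\psi_jV_j\in\Gamma$. Below, $t>0$ is small, independently of $z$.

The point $\gamma_t(z)$ is a convex combination of $\gamma(z)$ and the points $w_j(z)$. By Lebourg's mean value theorem [7], the sublinearity of $\Phi^0(y;\cdot)$, and (3.4),

$$I(\gamma_t(z))\le I(\gamma(z))-t\chi(z)\quad\text{if }z\text{ is high}. \tag{3.5}$$

The function $\Phi$ is Lipschitz near the compact set $\gamma(Q)$, and $\Psi$ is bounded below on $\gamma(Q)$. Thus, for some constant $C$,

$$I(\gamma_t(z))\le c-\delta+Ct\le c_0\quad\text{if }z\text{ is not high}. \tag{3.6}$$

By (3.3) and the uniform continuity of $H$ on $[0,R+1]$, we also have $|\theta(\gamma_t(z))-\theta(\gamma(z))|\le t\chi(z)$. Together with (3.5) and (3.6), this gives $\gamma_t\in\Gamma'$.

If $\chi(z)<1$, then $I(\gamma(z))\le c_0+\theta(\gamma(z))<(c_0+c)/2$. Therefore

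$$\Pi(\gamma_t)\le\max\{\Pi(\gamma)-t,\,(c_0+c)/2\}=\Pi(\gamma)-t.$$

On the other hand, $\|\gamma_t-\gamma\|_\infty\le tH(R)/(2\delta)$, so (3.2) gives $\Pi(\gamma_t)\ge\Pi(\gamma)-t/2$. This is a contradiction. $\square$

We now prove the theorem. Whenever Lemma 3.1 applies to $I_\lambda$, inequality (1.4) yields

$$c(\mu)\ge c(\lambda)+\inf_{u\in X}\{\theta(u)+(\mu-\lambda)\|u\|^q\},\quad\forall\mu>\lambda. \tag{3.7}$$

Let $\lambda\in E_h$. Then the hypotheses of the lemma hold for some $\delta=1/k$, $k\in\mathbb N$, and all $R$. Otherwise the points violating (3.1) for $\delta=1/n$ would form an $h$-sequence at the level $c(\lambda)$.

(i) Choose $\gamma\in\Gamma$ with $\sup I_\lambda\circ\gamma<c(\lambda)+\delta$. Under (1.3), we have $\theta=\delta$ on $\gamma(Q)$ when $R$ is large. This contradicts the lemma, so $E_h=\emptyset$.

(ii) We have $\theta(u)\ge\delta\min\{1,T(\|u\|)\}-\delta T(R)$. Letting $R\to+\infty$ in (3.7), we obtain

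$$c(\mu)-c(\lambda)\ge\frac1k\min\{1,\omega(\mu-\lambda)\}\ge\frac{\omega(\mu-\lambda)}{k(1+T(0))},\quad\forall\mu>\lambda. \tag{3.8}$$

The function $c$ is finite and nondecreasing. Summing (3.8) along a chain shows that the points of a compact subinterval of $\Lambda$ which satisfy (3.8) with a given $k$ form an $h$-thin set. Countably many such sets cover $E_h$.

(iii) Let $\lambda\in E_\infty$. For each $R>1$, the lemma applies with $h=0$ and some $\delta>0$. Then (3.7) gives

$$c(\mu)-c(\lambda)\ge\min\{\delta,(\mu-\lambda)(R-1)^q\}.$$

Unless $\lambda$ is the right endpoint of $\Lambda$, the right derivative of $c$ at $\lambda$ is therefore $+\infty$. For a monotone function this happens only on a null set. $\square$

## 4. Proof of Theorem 2.5

Let $m:[0,3]\to[1,+\infty]$ be l.s.c. and integrable, with $m=+\infty$ on $E$. It will be specified below. Put

$$\xi(\mu)=1+\int_0^\mu m,\qquad x_*=\xi(3).$$

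Let $\ell=\xi^{-1}$ on $[1,x_*]$, extended by $0$ to the left and by $3$ to the right. Then $\ell$ is nondecreasing and Lipschitz. The lower semicontinuity of $m$ shows that its generalized gradient satisfies

$$\partial\ell(x)\subset[0,1/m(\ell(x))],\quad 1<x<x_*. \tag{4.1}$$

Take $\Phi(x,y)=-\ell(x)|y|^q$, so that

$$I_\lambda(x,y)=\lambda|x|^q+(\lambda-\ell(x))|y|^q.$$

On the unit ball, $I_\lambda=\lambda\|\cdot\|^q$. At $e=(x_*,2x_*)$ we have $I_\lambda(e)\le(2-2^q)x_*^q<0$. The family is thus admissible for the paths from $0$ to $e$, and $c(\lambda)\ge1$. By the product rule, every element of $\partial I_\lambda(x,y)$ has the form

$$\big(q\lambda|x|^{q-2}x-\zeta|y|^q,\ \ q(\lambda-\ell(x))|y|^{q-2}y\big),\qquad\zeta\in\partial\ell(x). \tag{4.2}$$

(i) Choose open sets $G_k\supset E$ with $|G_k|\le2^{-k}$, and let $m=1+\sum_k\mathbf 1_{G_k}$.

Let $\lambda\in E$ and suppose that (4.2) vanishes. If $y\ne0$, then $\ell(x)=\lambda$. Hence $1<x<x_*$ and $\zeta=0$ by (4.1), so the first component is nonzero. Therefore $y=0$, and then $x=0$. This argument applies to every $m$ as above. A bounded PS sequence accumulates at a critical point, so none exists at the level $c(\lambda)$.

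(ii) Cover $E$ by nonempty compact $h$-thin sets $S_k\subset[1,2]$. For $t>0$, let $\rho(t)$ be the unique $r$ with $t\,r^{q-1}H(r)=1$, and put $\rho(0)=+\infty$. The set $\{\rho>z\}$ has measure $1/(z^{q-1}H(z))$. Thus $\int_0^t\rho^q\le tr^q+qT(r)$ for every $r\ge0$, and so $\int_0^t\rho^q\le q\,\omega(t)$.

Summing over the components $J$ of $[0,3]\setminus S_k$, we get

$$\int_0^3\rho\Big(\frac{\operatorname{dist}(\mu,S_k)}{\epsilon}\Big)^qd\mu\le2q\sum_J\epsilon\,\omega\Big(\frac{|J|}{\epsilon}\Big). \tag{4.3}$$

For $\epsilon\le1$ we have $\epsilon\,\omega(t/\epsilon)\le\min\{\omega(t),\epsilon T(0)\}$. By (2.2) and dominated convergence, the right side of (4.3) is at most $2^{-k}$ for some $\epsilon=\epsilon_k>0$. We take

$$m(\mu)=1+\sum_k\rho\big(\operatorname{dist}(\mu,S_k)/\epsilon_k\big)^q. \tag{4.4}$$

Let $\lambda\in[1,2]$, and suppose that $u_n=(x_n,y_n)$ is an $h$-sequence for $I_\lambda$ with $\|u_n\|\to+\infty$. By (1.2) and the separation theorem, there are $\zeta_n\in\partial\ell(x_n)$ for which the vectors (4.2), multiplied by $H(\|u_n\|)$, tend to $0$.

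If $x_n\notin[1,x_*]$ along a subsequence, then $\zeta_n=0$ and so $x_n\to0$. This gives $I_\lambda(u_n)=\lambda\|u_n\|^q\to+\infty$, which is impossible. Hence $x_n\in[1,x_*]$ for large $n$, and $r_n=|y_n|\to+\infty$. With $\mu_n=\ell(x_n)$, we have

$$\zeta_nr_n^q-q\lambda x_n^{q-1}\to0,\qquad|\lambda-\mu_n|\,r_n^{q-1}H(r_n)\to0. \tag{4.5}$$

In particular $\mu_n\to\lambda$, so (4.1) applies for large $n$.

If $\lambda\in S_k$, the second relation in (4.5) gives $r_n<\rho(\operatorname{dist}(\mu_n,S_k)/\epsilon_k)$ for large $n$. Then $r_n^q<m(\mu_n)$, whence $\zeta_nr_n^q<1$. The first relation gives $\liminf\zeta_nr_n^q\ge q>1$, a contradiction. So $(PS)_h$ holds for every $\lambda\in E$. Since $c(\lambda)$ is not a critical value for these $\lambda$, we conclude that $E\subset E_h$.

(iii) Use a single term in (4.4), with $S_1=E\cup\{0,3\}$. Then $1/m$ is continuous and vanishes exactly on $S_1$. Hence $\ell\in C^1(\mathbb R)$, with $\ell'=1/m\circ\ell$.

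For $\lambda\in E$ the preceding arguments apply. For $\lambda\in[1,2]\setminus E$, we have $\zeta_n\to1/m(\lambda)>0$, which contradicts the first relation in (4.5). Thus $(PS)_h$ holds for these $\lambda$ too. A nonzero critical point is given by $x=\xi(\lambda)$ and $|y|^q=q\lambda x^{q-1}m(\lambda)$. $\square$

## 5. Proof of Theorem 2.6

*Step 1. Reduction to an ordinary differential equation.* For $N/(N-2)<p\le p_*$, set

$$\alpha=\frac2{p-1},\qquad\kappa=\alpha(N-2-\alpha)>0,\qquad\nu=\frac{2\alpha-N+2}{\sqrt\kappa}.$$

Then $\nu>0$ for $p<p_*$, and $\nu\to0$ as $p\to p_*$.

The nonlinearities constructed below depend only on $r=|x|$ and $u$. They are locally Lipschitz and nonincreasing in $r$. Since they are subcritical, every solution of (1.6) lies in $C^2(\overline B)$. By the moving plane theorem [11, 3], a positive $C^2(\overline B)$ solution of the Dirichlet problem with such a nonlinearity is radial.

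For $b$ of the form (2.4), the substitution $v(t)=r^\alpha u(r)$, $t=\sqrt\kappa\log r$, turns the radial equation into

$$v''=\nu v'+v-\mu g(v),\qquad g(v)=a(v)v^p,\quad\mu=\lambda/\kappa. \tag{5.1}$$

Because $a$ is constant near $0$, the radial solutions with $u(0)>0$ correspond to the time translates of a single solution $v_\mu$, which tends to $0$ as $t\to-\infty$. It suffices to make $v_\mu$ positive on all of $\mathbb R$ for a large set of $\mu$.

While $v_\mu'>0$, we regard $P_\mu=v_\mu'$ and $Y_\mu=P_\mu^2/2$ as functions of $v$. Then

$$\frac{dY_\mu}{dv}=\nu\sqrt{2Y_\mu}-F_\mu(v),\qquad F_\mu(v)=\mu g(v)-v. \tag{5.2}$$

*Step 2. The first heteroclinic orbit.* Take $g(v)=v^p$ on $[0,1]$. Let $1\le\mu\le(N+1)/(N-1)$, and let $p$ be close enough to $p_*$ that $(N+1)/(N-1)<(p+1)/2$. By (5.2),

$$Y_\mu(v)\ge\frac{v^2}2-\frac{\mu v^{p+1}}{p+1}>0\quad\text{on }(0,1],$$

and the first inequality is an equality when $p=p_*$. So $v_\mu$ crosses the value $1$ transversally.

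By smooth dependence of the radial initial value problem on its parameters, $Y_\mu(1)$ is a $C^1$ function of $(\mu,p)$. At $p=p_*$ it equals $1/2-\mu/(p_*+1)$. Hence, for $p$ near $p_*$,

$$-1\le\partial_\mu Y_\mu(1)<0. \tag{5.3}$$

Let $\sigma>0$ solve $\sigma^2+\nu\sigma=1$. At $p=p_*$, the equation $P_\mu(1)=\sigma(\mu-1)$ has the simple root $\mu=(N+2)/N$. For $p$ near $p_*$ it therefore has a nearby root $\mu_0$, and we may assume $1+3/(2N)\le\mu_0\le7/4$.

Put $v_0=\mu_0$ and take $g=1$ on $[1,v_0]$. Substitution in (5.2) shows that

$$P_{\mu_0}(v)=\sigma(v_0-v),\quad1\le v<v_0. \tag{5.4}$$

*Step 3. A fixed point argument.* Fix a symmetric self-similar Cantor set $K_0\subset[0,1]$, containing $0$ and $1$, of dimension greater than $2s$. Every subinterval of $[0,1]$ contains an interval of a fixed relative length which misses $K_0$. Hence there is $k_0\in(0,1)$ with

$$\int_x^y\operatorname{dist}(z,K_0)\,dz\ge k_0(y-x)^2,\quad0\le x\le y\le1. \tag{5.5}$$

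Set

$$\epsilon=\frac1{2N},\qquad\eta=\frac{\epsilon k_0}4,\qquad Z=[v_0,v_0+\eta],\qquad K=v_0+\eta K_0.$$

The number $\eta$ does not depend on $p$, so we may assume $\nu\le\eta/4$. By scaling, (5.5) also holds for $K$ on $Z$.

Let $\mathcal C$ be the set of nonincreasing $2\eta$-Lipschitz functions $\ell$ on $Z$ with $\ell(v_0)=\mu_0$. It is convex and compact in $C(Z)$. For $\ell\in\mathcal C$, complete the definition of $g=g_\ell$ by

$$g(v)=\frac v{L(v)},\qquad L(v)=\ell(v)-\epsilon\operatorname{dist}(v,K),\quad v\in Z, \tag{5.6}$$

and by keeping $a(v)=g(v)/v^p$ constant to the right of $Z$.

On $Z$ we have $v\le2$, $|L'|\le1/N$, and $1<\mu_0-\eta/N\le L\le\mu_0$. It follows that $1\le g\le2$ there, and that

$$L-vL'>0,\qquad(p-1)L+vL'>0\quad\text{a.e. on }Z.$$

Thus $g$ is nondecreasing on $[0,+\infty)$, while $a$ is Lipschitz and nonincreasing, with $2^{-p}\le a\le1$.

We need a comparison formula. Let $1\le\hat\mu<\mu\le\mu_0$. Let $Y$ correspond to $(\mu,g)$ and $\hat Y$ to $(\hat\mu,\hat g)$, where both nonlinearities are of the above form. While both solutions are positive, $D=\hat Y-Y$ satisfies

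$$\frac{dD}{dv}=\frac{2\nu}{P+\hat P}\,D+\mu g-\hat\mu\hat g,\qquad0<D(1)\le\mu-\hat\mu, \tag{5.7}$$

by (5.2) and (5.3). If $\hat\mu\hat g\le\mu g$, then $D$ is positive and nondecreasing. If $\hat g=g$, we get more precisely

$$D(v)\ge(\mu-\hat\mu)(v-1)\ge(\mu-\hat\mu)/N\quad\text{for }v\in Z. \tag{5.8}$$

Say that $\mu\in[1,\mu_0]$ *passes* $v\in Z$ if $Y_\mu$ is positive on $[1,v]$. This is an open condition on $\mu$, and by (5.7) it is inherited by smaller $\mu$. The value $\mu=1$ passes every $v\in Z$, because $F_1\le0$ on $[1,v_0+\eta]$. The value $\mu_0$ passes none, by (5.4). So the parameters that pass $v$ form an interval $[1,\tilde\ell(v))$. The function $\tilde\ell$ is nonincreasing, and $\tilde\ell(v_0)=\mu_0$ by (5.4) and (5.7).

Let $v_1<v_2$ in $Z$, and suppose that $\mu_1=\tilde\ell(v_1)>\mu_2=\tilde\ell(v_2)$. Comparing $\mu_2$ with $\mu\in(\mu_2,\mu_1)$ in (5.8) and letting $\mu\to\mu_1$, we find

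$$Y_{\mu_2}(v_1)\ge(\mu_1-\mu_2)/N.$$

The first zero of $Y_{\mu_2}$ lies in $(v_1,v_2]$, and $F_{\mu_2}=g\,(\mu_2-L)\le2\eta/N$ on $Z$. By (5.2),

$$Y_{\mu_2}(v_1)\le2\eta(v_2-v_1)/N.$$

Hence $\tilde\ell\in\mathcal C$.

The map $\ell\mapsto\tilde\ell$ is continuous. Indeed, suppose that $g_{\ell_2}\le(1+\tau)g_{\ell_1}$ with $\tau>0$. Then (5.7), with $\hat\mu=\mu/(1+\tau)$ when this is at least $1$, gives $\tilde\ell_2\ge\tilde\ell_1/(1+\tau)$. The roles of the two functions can be exchanged.

By Schauder's theorem there is $\ell\in\mathcal C$ with $\tilde\ell=\ell$. We fix this $\ell$ and the corresponding $g$ and $a$.

*Step 4. Heteroclinic orbits ending at every point of $K$.* Let $w\in K$ and $\mu=\ell(w)$. We first show that

$$F_\mu(v)\le w-v,\qquad\int_v^wF_\mu\ge\frac\eta2(w-v)^2,\quad1\le v\le w. \tag{5.9}$$

On $[v_0,w]$ we have $F_\mu=g\,(\mu-\ell+\epsilon\operatorname{dist}(\cdot,K))$. Therefore

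$$\epsilon\operatorname{dist}(v,K)-4\eta(w-v)\le F_\mu(v)\le2\epsilon(w-v).$$

By (5.5), $\int_v^wF_\mu\ge2\eta(w-v)^2$ for $v$ in this interval.

For $v\in[1,v_0]$, put $x=v_0-v$ and $y=w-v_0$. Then $x-2\eta y\le F_\mu(v)=\mu-v\le x$, and

$$\int_v^wF_\mu\ge\frac{x^2}2-2\eta xy+2\eta y^2\ge2\eta(x^2-xy+y^2)\ge\frac\eta2(x+y)^2.$$

This proves (5.9).

Every $\hat\mu\in[1,\mu)$ passes $w$. As $\hat\mu$ increases to $\mu$, the functions $Y_{\hat\mu}$ decrease on $[1,w]$ to a function $Y\ge0$, with $Y(1)=Y_\mu(1)$ and

$$Y(v)=Y(w)+\int_v^wF_\mu-\nu\int_v^w\sqrt{2Y}. \tag{5.10}$$

From (5.9) and (5.10) we get $Y(v)\le Y(w)+(w-v)^2/2$. Consequently,

$$\nu\int_v^w\sqrt{2Y}\le\nu(w-v)\sqrt{2Y(w)}+\frac\nu2(w-v)^2\le Y(w)+\nu(w-v)^2.$$

Inserting this into (5.10) gives $Y(v)\ge\eta(w-v)^2/4$. Thus $Y$ is positive on $[1,w)$, where it coincides with $Y_\mu$. Since $\mu$ does not pass $w$, we have $Y(w)=0$. With $k=\sqrt{\eta/2}$, we conclude that

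$$k(w-v)\le P_\mu(v)\le w-v,\quad1\le v<w. \tag{5.11}$$

So $v_\mu$ increases on all of $\mathbb R$ and tends to $w$. By Step 1, problem (1.6) with the coefficient (2.4) has no solution for $\lambda$ in

$$E=\kappa\,\ell(K).$$

*Step 5. The dimension of $E$.* By (5.11), $\ell$ is injective on $K$, so $E$ is a Cantor set. Let $w_1<w_2$ in $K$, and put $\mu_i=\ell(w_i)$. By (5.7) and (5.11), the difference $D=Y_{\mu_2}-Y_{\mu_1}$ satisfies

$$\frac{dD}{dv}\le\frac{2\nu}{k(w_2-v)}\,D+2(\mu_1-\mu_2)\quad\text{on }[1,w_1).$$

We have $D(1)\le\mu_1-\mu_2$ and $w_2-1\le1$. Gronwall's inequality and (5.11) give

$$\frac\eta4(w_2-w_1)^2\le D(w_1)\le3(\mu_1-\mu_2)(w_2-w_1)^{-2\nu/k}.$$

The inverse of $\ell|_K$ is thus Hölder continuous with exponent $1/(2+2\nu/k)$. Hence

$$\dim_HE\ge\frac{\dim_HK_0}{2+2\nu/k}.$$

Since $k$ does not depend on $p$, this exceeds $s$ when $p$ is close to $p_*$. The second assertion of the theorem is proved.

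*Step 6. Smoothing.* Let $\varphi\ge0$ be smooth, with compact support in $(0,1)$ and integral $1$. For $0<\tau\le1/2$ and $n>0$, define

$$b(x,u)=\int_0^1a\big(r^\alpha u+\tau r^nz\big)\varphi(z)\,dz,\qquad r=|x|.$$

This function is smooth for $r>0$, and it equals $1$ where $r^\alpha u\le1/2$. It is therefore smooth on $\overline B\times[0,+\infty)$. It is nonincreasing in $r$, and $2^{-p}\le b\le1$. The function $f=b\,u^p$ is nondecreasing in $u$, because

$$a(v+z)v^p=g(v+z)\Big(\frac v{v+z}\Big)^p$$

is nondecreasing in $v$ for every $z\ge0$.

Suppose that (1.6) has a solution $u$ for some $\lambda\in E$. It is radial, by Step 1. Let $\tilde v(t)=r^\alpha u(r)$ for $t\le0$. Let $v$ be the translate of $v_\mu$ which corresponds to the same value $u(0)$. The two functions coincide up to the time $t_0$ at which $v=1/2$. If $t_0\ge0$, then $\tilde v(0)>0$, contrary to the boundary condition.

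If $t_0<0$, then $1/2\le v\le2$ on $[t_0,0]$. As long as $|\tilde v-v|\le1/4$, the function $\tilde v$ satisfies (5.1) up to an error bounded by a constant times $\tau e^{nt/\sqrt\kappa}$. Gronwall's inequality gives

$$|\tilde v(t)-v(t)|\le C\tau\int_{t_0}^te^{C(t-z)}e^{nz/\sqrt\kappa}\,dz,$$

where $C$ is independent of $\tau$, $n$, $\lambda\in E$, and $u(0)$. Choose $n=(C+1)\sqrt\kappa$ and $\tau<1/(4C)$. The right side is then less than $1/4$ for all $t\le0$. Hence $\tilde v(0)\ge1/4$, again contrary to the boundary condition. $\square$

## 6. Proof of Proposition 2.7

We use the notation of (5.1) and (5.2). Suppose that (1.6) has no solution for $\lambda=\kappa\mu$. Then $v_\mu$ never vanishes, since otherwise a translate would give a radial solution.

Put $W(v)=\int_0^vF_\mu$, which is bounded below. The energy $\mathcal E=v_\mu'^2/2+W(v_\mu)$ satisfies $\mathcal E'=\nu v_\mu'^2$. It grows at most exponentially, so $v_\mu$ exists for all time.

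Assume that $v_\mu'$ has a first zero $t_1$. By uniqueness, $v_\mu(t_1)$ is not an equilibrium, so the solution turns back. Since $\mathcal E$ is nondecreasing, $W\le\mathcal E(t_1)$ on $[0,v_\mu(t_1)]$. On the way down we therefore have $v_\mu'^2/2\ge\mathcal E(t)-\mathcal E(t_1)$. The right side is positive and increasing, so $v_\mu$ reaches zero in finite time. This is impossible, and hence $v_\mu'>0$ on $\mathbb R$.

If $v_\mu$ were unbounded, (5.2) would give first $Y_\mu=O(v^2)$ and then $dY_\mu/dv\to-\infty$, which is also impossible. Thus $v_\mu$ increases to an equilibrium $w_\mu$, where

$$Y_\mu(w_\mu)=0,\qquad\mu\,a(w_\mu)w_\mu^{p-1}=1.$$

When $\mu$ stays in a compact subinterval of $(0,+\infty)$, so does $w_\mu$.

Let $\mu_2<\mu_1$ be two parameters of nonexistence in such an interval. Write $w_i=w_{\mu_i}$ and $D=Y_{\mu_2}-Y_{\mu_1}$. Let $A$ be a primitive of $2\nu/(P_{\mu_1}+P_{\mu_2})$. As in (5.7),

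$$(De^{-A})'=(\mu_1-\mu_2)\,g\,e^{-A}.$$

As $v\to0^+$, we have $P_{\mu_i}(v)/v\to\alpha/\sqrt\kappa>\nu$. Hence $e^{-A}=O(1/v)$ and $D=O(v^2)$, so $De^{-A}\to0$. Integrating from $0$ and using that $A$ is increasing, we obtain

$$D(v)\ge(\mu_1-\mu_2)\int_0^vg.$$

It follows that $w_2>w_1$. Since $F_{\mu_2}$ is locally Lipschitz and vanishes at $w_2$,

$$(\mu_1-\mu_2)\int_0^{w_1}g\le Y_{\mu_2}(w_1)\le\int_{w_1}^{w_2}F_{\mu_2}\le C(w_2-w_1)^2.$$

Locally, the nonexistence set is thus the image of a subset of $\mathbb R$ under a map satisfying a Hölder condition with exponent $2$. Its Hausdorff dimension is at most $1/2$. $\square$
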